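# Schatten Quasi-Norm Recovery Is Intractable Even When It Is Guaranteed to Succeed

Claude

*Autonomous unpublished manuscript*

## Abstract

Schatten-$p$ quasi-norms ($0<p<1$) are preferred to the nuclear norm because their minimizers recover low-rank matrices under weaker conditions. We ask whether an efficient algorithm can always deliver this advantage, and prove that it cannot. For every $\varepsilon>0$, we construct measurement operators on $n\times n$ matrices for which Schatten-$p$ minimization, for every $p\le 1-\varepsilon$, exactly and stably recovers **all matrices of rank up to $n^{1-\varepsilon}$**. Yet, unless NP = RP, no polynomial-time algorithm can estimate even a **rank-one** matrix from these measurements to relative error $1/2$. Neither the range of $p$ nor the exponent of the rank can be improved. On the same instances, the Schatten-$p$ objective and its bi-nuclear and Frobenius/nuclear forms cannot be approximated within a factor $n^{1-p-\varepsilon}$. The proof combines a uniform inequality for random matrix pencils with an entropy argument, and does not use the PCP theorem.

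## Introduction

Recovering a low-rank matrix from linear measurements is a basic task in collaborative filtering, imaging and regression. Nuclear norm minimization solves it in polynomial time when the measurements are good enough (Recht, Fazel, and Parrilo 2010). For $0<p<1$, the Schatten-$p$ quasi-norm follows the rank more closely, and its global minimizer succeeds under weaker assumptions (Zhang, Huang, and Zhang 2013; Malek-Mohammadi, Babaie-Zadeh, and Skoglund 2014; Chávez-Domínguez and Kutzarova 2014).

Much effort has gone into making this advantage usable. Shang, Liu, and Cheng (2016) expressed the Schatten-$1/2$ and Schatten-$2/3$ quasi-norms through convex penalties on two small factors, which makes each iteration cheap. Later work covers other exponents and sharpens the convergence theory (Xu, Lin, and Zha 2017; Fan et al. 2019; Chen, Sun, and Zhang 2026). In general, these algorithms are known to reach only critical points.

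On the negative side, exact $\ell_p$ minimization is NP-hard (Ge, Jiang, and Ye 2011), and so is checking the null space property (Tillmann and Pfetsch 2014). Hardt et al. (2014) and Chawin and Haviv (2025) showed that bounded or semidefinite matrix completion stays hard when a constant rank may be exceeded. Guruswami, Ren, and Tang (2026) studied matrix spaces over finite fields that contain a rank-one matrix. They proved that finding any constant rank is NP-hard, and obtained larger gaps under stronger assumptions.

None of these results supplies hard instances on which the recovery theory applies. They leave open the question that matters for recovery: *whenever Schatten quasi-norm minimization is guaranteed to recover all low-rank matrices, can some efficient algorithm recover them too, at least at a much smaller rank?*

We show that the answer is no, even if the guarantee holds up to rank $n^{1-\varepsilon}$ and the algorithm is asked only for rank one. The result applies to every algorithm, whatever objective it uses. For $p=1$ the answer is yes by convexity, so the boundary lies exactly at the nuclear norm.

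## Notations and Background

Let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be the singular values of $X$, and let $\|X\|_{S_p}^p=\sum_j\sigma_j(X)^p$. We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the nuclear, Frobenius and spectral norms. The matrix $X_{[r]}$ is a best rank-$r$ approximation of $X$. A contraction is a matrix of spectral norm at most one.

Given a linear operator $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^s$ and $b\in\mathbb R^s$, consider

$$\min_X\ \|X\|_{S_p}^p\quad\text{subject to}\quad\mathcal A(X)=b,\tag{1}$$

$$\min_X\ \lambda\|X\|_{S_p}^p+\tfrac12\|\mathcal A(X)-b\|_2^2,\tag{2}$$

$$\min_{U,V\in\mathbb R^{n\times d}}\ \lambda\varphi(U,V)+\tfrac12\|\mathcal A(UV^T)-b\|_2^2.\tag{3}$$

Here $\varphi=(\|U\|_*+\|V\|_*)/2$ for $p=1/2$, and $\varphi=(2\|U\|_*+\|V\|_F^2)/3$ for $p=2/3$. Shang, Liu, and Cheng (2016) proved that $\min_{UV^T=X}\varphi(U,V)=\|X\|_{S_p}^p$ whenever $\operatorname{rank}X\le d$.

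Since $\|X\|_*^p\le\|X\|_{S_p}^p\le n^{1-p}\|X\|_*^p$, a nuclear norm minimizer approximates (1) within a factor $n^{1-p}$.

All inputs are rational. An *efficient algorithm* is a randomized polynomial-time algorithm that succeeds with probability at least $2/3$.

## Intractable Schatten Quasi-Norms

### Reliable Operators

The following is a matrix form of the usual stable and robust recovery condition (Foucart and Rauhut 2013, Chapter 4).

**Definition 1.** Let $0<\varepsilon<1$ and $r=\lfloor n^{1-\varepsilon}\rfloor$. Suppose that the rows of $\mathcal A$ are orthogonal, with norms in $[1,2]$. We call $\mathcal A$ *$\varepsilon$-reliable* if, for all $p\in(0,1-\varepsilon]$ and all $X,\widehat X$,

$$\|\widehat X-X\|_{S_p}^p\le 2\big(\|\widehat X\|_{S_p}^p-\|X\|_{S_p}^p\big)+4\|X-X_{[r]}\|_{S_p}^p+2n\|\mathcal A(\widehat X-X)\|_2^p.\tag{4}$$

Comparing the objective at a minimizer with its value at $X$ gives the following consequences of (4).

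**Property 1.** *Let $\mathcal A$ be $\varepsilon$-reliable and $0<p\le1-\varepsilon$.*

1. *Every $X$ of rank at most $n^{1-\varepsilon}$ is the unique solution of (1) with $b=\mathcal A(X)$.*
2. *For such $X$, every global solution $\widehat X$ of (2), or $\widehat X=UV^T$ of (3) with $d\ge\operatorname{rank}X$, satisfies $\|\widehat X-X\|_{S_p}^p\le2n(2\lambda\|X\|_{S_p}^p)^{p/2}$.*
3. *Let $X$ be arbitrary and $\|\mathcal A(X)-b\|_2\le\xi$. Every Schatten-$p$ minimizer subject to $\|\mathcal A(\widehat X)-b\|_2\le\xi$ satisfies $\|\widehat X-X\|_{S_p}^p\le4\|X-X_{[r]}\|_{S_p}^p+2n(2\xi)^p$.*

### Hardness of Recovery

**Theorem 1 (Main Theorem).** *Fix $\varepsilon\in(0,1)$. Consider inputs $(\mathcal A,b)$ in which $\mathcal A$ is $\varepsilon$-reliable and $b=\mathcal A(X^\star)$, where $X^\star=ff^T$ for a unit vector $f$. Unless NP = RP, no efficient algorithm finds $\widehat X$ with $\|\widehat X-X^\star\|_F\le1/2$ on all such inputs.*

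The exponent $1-\varepsilon$ is optimal, since ranks do not exceed $n$. The range of $p$ is also optimal, since (4) at $p=1$ would make recovery a convex problem.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and $p\in(0,1-\varepsilon]$. Unless NP = RP, no efficient algorithm does any of the following on all inputs of Theorem 1:*

1. *approximate (1) within a factor $n^{1-p-\varepsilon}$;*
2. *approximate (2), or (3) at any width $d$, within that factor when $\lambda=n^{-7}$;*
3. *find $\widehat X$ of rank at most $n^{1-\varepsilon}$ with $\|\mathcal A(\widehat X)-b\|_2\le n^{-3}$.*

Here approximating means returning a feasible point whose objective is within the stated factor of the optimum. Thus the nuclear norm has the best possible exponent for (1), even on reliable operators. Reliability is also hard to recognize.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Unless NP = RP, no efficient algorithm distinguishes $\varepsilon$-reliable operators from operators whose kernel contains a rank-one matrix.*

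All proofs are given in the Supplementary Materials.

## Reduction Algorithm

### Problem Formulations

A *sign system* is a set $\mathcal E\subset\{-2,\dots,2\}^m$, with $m\ge2$ and coordinates numbered $0,\dots,m-1$. A *solution* is a vector $x\in\{\pm1\}^m$ with $x_0=1$ and $\langle\ell,x\rangle=0$ for all $\ell\in\mathcal E$.

A Boolean formula can be turned into a sign system with the same number of solutions. Give each wire a variable, with $+1$ meaning true. A NOT gate becomes $x_a+x_c=0$. An AND gate with distinct inputs $a,b$ and output $c$ becomes $x_a+x_b-2x_c-x_e-x_0=0$, where $x_e$ is a new variable.

We fix $\alpha=\varepsilon^2/3$ and a rational $\gamma\in(0,\alpha/8]$. For a sufficiently large integer $\kappa=\kappa(\gamma)$, put

$$k=m^\kappa,\qquad n=m^2k,\qquad D=\lceil n^{1-\alpha}\rceil,\qquad\delta=1/\lceil k^\gamma\rceil,\qquad\theta=k^{-\gamma^2/4}.$$

We write $a\lesssim b$ if $a\le C_\gamma(m\log k)^Cb$, with $C$ an absolute constant. For large $\kappa$, this prefactor is smaller than any prescribed positive power of $k$. We use this fact finitely many times.

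### Attaching a Vector to Each Assignment

Let $G_0,\dots,G_{m-1}$ be independent skew-symmetric $k\times k$ matrices with independent $N(0,1/k)$ entries above the diagonal. Round these entries to multiples of $k^{-2}$ to obtain skew-symmetric matrices $\widetilde G_i$. Let $E\in\mathbb R^{(k-1)\times k}$ delete the first coordinate, and define

$$C_0=E(\widetilde G_0+\delta I),\qquad C_i=E\widetilde G_i\quad(i\ge1),\qquad C(x)=\sum_ix_iC_i.$$

A skew-symmetric matrix plus $\delta I$ has all singular values at least $\delta$. Hence, when $x_0=1$, all $k-1$ singular values of $C(x)$ are at least $\delta$. Its kernel is spanned by a unit vector $z(x)$.

### The Measurement Operator

View $X\in\mathbb R^{n\times n}$ as an $m^2\times m^2$ array of $k\times k$ blocks, with block $T_{ijlh}$ in row $(i,j)$ and column $(l,h)$. Let $\mathcal S$ be the subspace in which every block is symmetric, $T_{ijlh}$ is invariant under permutations of its four indices, and

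$$T_{iilh}=T_{00lh},\qquad\sum_i\ell_iT_{ijlh}=0\quad(\ell\in\mathcal E),\qquad\sum_iC_iT_{ijlh}=0.\tag{5}$$

Every solution $x$ gives an element of $\mathcal S$ of rank one and trace one:

$$X(x)=ff^T,\qquad f=\tfrac1m\,x\otimes x\otimes z(x).$$

> **Algorithm 1.** Building a recovery instance
>
> **Input:** a sign system $\mathcal E$.
> 1. Sample the $C_i$ and form $\mathcal S$.
> 2. Compute a rational orthogonal basis of $\{X\in\mathcal S:\operatorname{tr}X=0\}^\perp$. Scale its vectors to have norms in $[1,2]$, and use them as the rows of $\mathcal A$.
> 3. Find any $X_0\in\mathcal S$ of trace one, and set $b=\mathcal A(X_0)$. If there is none, report that $\mathcal E$ has no solution.
>
> **Output:** $(\mathcal A,b)$.

The rounded Gaussians can be sampled with negligible statistical error, and the rest is rational linear algebra. So the algorithm runs in polynomial time. If $x$ is a solution, then $b=\mathcal A(X(x))$, although $x$ was not used to compute $b$.

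## Algorithm Analysis

### A Uniform Pencil Inequality

For a matrix $F$ and a tuple $B=(B_0,\dots,B_{m-1})$ of compatible size, define

$$Q(F,B)=2\sum_i\|FB_i\|_F^2-\|F\|_F^2-\sum_{i,j}\|FB_iB_j^T\|_F^2.$$

**Theorem 4.** *With probability at least $0.99$, the following holds for all integers $1\le q\le k^{1-\gamma}$, all matrices $F$ with $k$ rows and all tuples $B$ of contractions. If*

$$\sum_iC_iFB_i=0,\qquad\|F\|_F\le1,\qquad\|F\|_2^2\le k^{1-\gamma}/q^2,$$

*then $Q(F,B)\lesssim\theta+\|F-F_{[q]}\|_F^2/\theta$.*

For fixed $B$, we use a Fock space calculation in the style of Lehner (1999), transferred to random matrices by Bandeira, Boedihardjo, and van Handel (2023). A plain union bound over coefficients, as in Pisier (2014), stops near $q=\sqrt k$. The bound on $\|F\|_2$ lets us go further.

From now on we assume the event of Theorem 4, which does not depend on $\mathcal E$.

### Global Error Bound

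**Theorem 5.** *Suppose that $\mathcal E$ has no solution. Let $Y=(Y_{ij})$ be an $m\times m$ array of $k\times k$ blocks with*

$$Y_{ij}=Y_{ji}=Y_{ij}^T,\quad Y_{ii}=Y_{00},\quad\sum_i\ell_iY_{ij}=0\ \ (\ell\in\mathcal E),\quad\sum_iC_iY_{ij}=0.\tag{6}$$

*Then $\|Y\|_*\lesssim k^{1+2\gamma}\sigma_D(Y)$.*

The idea is as follows. If the spectrum of $Y$ decays quickly, we flatten its top part so that Theorem 4 applies. Two applications force two unfoldings of the reweighted $Y$ to have almost the same entropy. A conditional mutual information is then almost zero, and a theorem of Brandão, Christandl, and Yard (2011) produces a product vector that rounds to a solution. Encoding NP by approximate product vectors is familiar from quantum separability (Gharibian 2010).

The extra indices in (5) let us apply Theorem 5 to each wrong value of each variable.

**Theorem 6 (Error Bound).** *For every $X\in\mathcal S$:*

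1. *if $\mathcal E$ has no solution, then $\|X\|_*\le n^{1+\alpha}\sigma_D(X)$;*
2. *if $\mathcal E$ has exactly one solution $x$, then $\|X-(\operatorname{tr}X)X(x)\|_*\le n^{1+\alpha}\sigma_D(X)$.*

### Recovery Guarantee

**Theorem 7.** *Suppose that the rows of $\mathcal A$ are orthogonal with norms in $[1,2]$, and that $\|H\|_*\le n^{1+\alpha}\sigma_D(H)$ for all $H\in\ker\mathcal A$. Then $\mathcal A$ is $\varepsilon$-reliable.*

By Theorems 6 and 7, Algorithm 1 maps a uniquely solvable system to a valid input of Theorem 1.

## Conclusions

In the worst case, the gap between what Schatten quasi-norms identify and what efficient algorithms recover is essentially as large as possible. Factorization makes iterations cheap, but the recovery guarantees of the global minimizer cannot be transferred in general to any efficient method. Our operators are worst-case linear maps. The results make no claim about Gaussian measurements or randomly sampled entries. They show that an algorithmic guarantee in those models must use more than the success of Schatten-$p$ minimization.

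---

# Supplementary Materials

## More Notations

A *state* is a positive semidefinite matrix $\rho$ of trace one. Its entropy is $S(\rho)=-\operatorname{tr}\rho\log\rho$. For a state on a tensor product, $S(\mathsf A)$ is the entropy of its marginal on the factor $\mathsf A$, and

$$I(\mathsf A:\mathsf B\mid\mathsf K)=S(\mathsf{AK})+S(\mathsf{BK})-S(\mathsf K)-S(\mathsf{ABK}).$$

A state is *separable* if it is a convex combination of projections onto complex product vectors. Negative powers of a positive semidefinite matrix are taken on its range.

We use the following published results.

**Lemma 1** (Bandeira, Boedihardjo, and van Handel 2023, Theorem 2.10). *Let $H=H_0+\sum_ag_aH_a$, where the coefficients are symmetric $N\times N$ matrices and the $g_a$ are independent standard Gaussians. Let $H_{\rm free}=H_0\otimes1+\sum_aH_a\otimes s_a$, where the $s_a$ are free standard semicircular elements. Put*

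$$\varsigma^2=\Big\|\sum_aH_a^2\Big\|_2,\qquad v^2=\sup_{\|W\|_F\le1}\sum_a|\operatorname{tr}H_aW|^2.$$

*With probability at least $1-e^{-t^2}$, every eigenvalue of $H$ lies within $C\sqrt{v\varsigma}\,((\log N)^{3/4}+t)$ of the spectrum of $H_{\rm free}$.*

**Lemma 2** (Brandão, Christandl, and Yard 2011). *For every state $\rho$ on $\mathsf A\otimes\mathsf B\otimes\mathsf K$, there is a separable state $\rho'$ with $\|\rho_{\mathsf{AB}}-\rho'\|_F^2\le C\,I(\mathsf A:\mathsf B\mid\mathsf K)$.*

**Lemma 3** (Hansen 1980). *If $\phi$ is operator monotone on $[0,\infty)$ and $\phi(0)=0$, then $N\phi(A)N^T\preceq\phi(NAN^T)$ for every $A\succeq0$ and every contraction $N$.*

**Lemma 4** (Valiant and Vazirani 1986). *If an efficient algorithm finds the satisfying assignment of every formula that has exactly one, then NP = RP.*

We also use Weyl's inequalities, Gaussian isoperimetry and the subadditivity of $\|\cdot\|_{S_p}^p$. Finally, we use Fannes' inequality: states in dimension $N$ at trace distance at most $\eta\le1/10$ have entropies within $O(\eta\log(N/\eta))$.

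## Proof of Theorem 4

**Step 1: the free model.** Fix $q\le k^{1-\gamma}$ and contractions $B_i\in\mathbb R^{q\times mq}$. On $\mathbb R^{k\times q}$, define $\mathbf PF=\sum_iEG_iFB_i$. Then $\mathbf P=\sum_ag_aM_a$, where $a=(i,s,t)$ with $s<t$, and

$$M_aF=A_{st}FB_i,\qquad A_{st}=k^{-1/2}E(e_se_t^T-e_te_s^T).$$

Direct calculation gives

$$(1-2/k)I\preceq\sum_{s<t}A_{st}^TA_{st}\preceq I,\qquad\sum_{s<t}A_{st}A_{st}^T\preceq I.\tag{7}$$

Let $\mathbf Q$ be the symmetric operator with quadratic form $Q(\cdot,B)$. Note that $\mathbf Q\preceq2mI$.

Realize $s_a=c_a+c_a^*$ by creation operators on the full Fock space, so that $c_a^*c_{a'}=\mathbf 1_{a=a'}I$. Then

$$\mathbf P_{\rm free}=L+R^*,\qquad L=\sum_aM_a\otimes c_a,\qquad R=\sum_aM_a^T\otimes c_a.$$

We have $L^*L=\sum_aM_a^TM_a\otimes1$ and $R^*R=\sum_aM_aM_a^T\otimes1$, so $\|L\|,\|R\|\le\sqrt m$. Also,

$$(RL)^*RL=\sum_{a,a'}M_a^TM_{a'}M_{a'}^TM_a\otimes1.$$

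By (7), the quadratic form of $\sum_aM_a^TM_a$ is at least $(1-2/k)\sum_i\|FB_i\|_F^2$. That of the last double sum is at most $\sum_{i,j}\|FB_iB_j^T\|_F^2$.

Expand $(\mathbf P_{\rm free}-\theta L)^*(\mathbf P_{\rm free}-\theta L)\succeq0$ and $(I+RL)^*(I+RL)\succeq0$. Since $\theta\ge4/k$, this gives

$$\begin{aligned}\mathbf P_{\rm free}^*\mathbf P_{\rm free}&\succeq(2\theta-\theta^2)L^*L+\theta\big(RL+(RL)^*\big)\\&\succeq(2\theta-\theta^2)L^*L-\theta\big(I+(RL)^*RL\big)\\&\succeq\theta\,\mathbf Q\otimes1-2m\theta^2I.\end{aligned}\tag{8}$$

**Step 2: fixed coefficients.** For $\tau\in[3m\theta^2,1]$, consider

$$H(\tau)=\begin{pmatrix}\tau I-\theta\mathbf Q&\mathbf P^T\\\mathbf P&-I\end{pmatrix}.$$

By (8), the Schur complement of $-I$ in $H_{\rm free}(\tau)$ is at least $\theta^2I$. Block elimination gives $\|H_{\rm free}(\tau)^{-1}\|\le(1+2\sqrt m)^2/\theta^2\le9m/\theta^2$.

In Lemma 1 we have $\varsigma^2\le m$. For fixed $i$, the $M_a$ are mutually orthogonal and have squared Frobenius norm at most $2q/k$. Hence $v^2\le4mq/k$. With $t=\log k$, the error in Lemma 1 is $\lesssim k^{-\gamma/4}$, which is much smaller than $\theta^2/(9m)$.

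Take a union bound over a grid of values of $\tau$ with spacing $1/k$. Since $H(\tau)$ is $1$-Lipschitz in $\tau$, it is invertible on the whole interval with probability at least $1/2$. On this event, $\mathbf P^T\mathbf P-\theta\mathbf Q$ has no eigenvalue in $[-1,-3m\theta^2]$. It has none below $-1$, because $2m\theta\le1$. Therefore

$$\theta Q(F,B)\le\|\mathbf PF\|_F^2+3m\theta^2\|F\|_F^2\qquad\text{for all }F\in\mathbb R^{k\times q}.\tag{9}$$

**Step 3: all coefficients.** The tuples $B$ have a $1/k$-net in spectral norm of size at most $(3k)^{m^2q^2}$. For each net point, the Gaussian vectors $(g_a)$ satisfying (9) form a set of measure at least $1/2$. The distance from $(g_a)$ to this set exceeds $t$ with probability at most $e^{-t^2/2}$.

Take $t^2=4m^2q^2\log(3k)$, and sum over the net and over $q$. We also include the standard bound $\|G_i\|_2\le5$. With probability at least $0.99$, these norm bounds hold and every net point $B'$ satisfies (9) for some matrices $G_i'$ with

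$$\sum_i\|G_i-G_i'\|_F^2\lesssim q^2/k.$$

Now let $B$ be arbitrary and let $B'$ be its net point. Suppose that $\|F\|_F\le1$ and $\|F\|_2^2\le k^{1-\gamma}/q^2$. Then

$$\Big\|\sum_i(G_i-G_i')FB_i'\Big\|_F\le\|F\|_2\sum_i\|G_i-G_i'\|_F\lesssim k^{-\gamma/2}.$$

Moreover, $\|C_i-EG_i\|_2\le\delta+1/k$. Replacing $B'$ by $B$ changes $Q$ and $\sum_iC_iFB_i$ by $\lesssim1/k$. So (9) yields

$$\theta Q(F,B)\lesssim\Big\|\sum_iC_iFB_i\Big\|_F^2+\theta^2.\tag{10}$$

**Step 4: truncation.** Let $F$ and $B$ be as in the theorem, padded with zeros if needed, and put $\eta=\|F-F_{[q]}\|_F$. Write $F_{[q]}=\bar FV^T$, where $V$ has $q$ orthonormal columns. Choose $V'$ with $mq$ orthonormal columns whose span contains the rows of every $V^TB_i$, and set $\bar B_i=V^TB_iV'$.

Passing from $(F_{[q]},B)$ to $(\bar F,\bar B)$ preserves the first two terms of $Q$ and can only decrease the last sum. Thus $Q(F_{[q]},B)\le Q(\bar F,\bar B)$. Also,

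$$\Big\|\sum_iC_i\bar F\bar B_i\Big\|_F=\Big\|\sum_iC_i(F-F_{[q]})B_i\Big\|_F\lesssim\eta,\qquad|Q(F,B)-Q(F_{[q]},B)|\lesssim\eta.$$

Applying (10) to $(\bar F,\bar B)$ gives $Q(F,B)\lesssim\eta+\eta^2/\theta+\theta\lesssim\theta+\eta^2/\theta$. ∎

## Proof of Theorem 5

Assume $Y\ne0$. Let $Z_i=[Y_{i0},\dots,Y_{i,m-1}]$ be its $i$-th block row, and define

$$\Lambda_0=\Big(\sum_iZ_iZ_i^T\Big)^{1/2},\qquad\Lambda_1=\Big(\sum_iZ_i^TZ_i\Big)^{1/2}=|Y|.$$

Let $\lambda_s$ and $\mu_t$ be their eigenvalues in decreasing order. These are the singular values of $[Z_0,\dots,Z_{m-1}]$ and of $Y$. Both matrices consist of the same $m$ blocks, so Weyl's inequalities give

$$\mu_{m(j-1)+1}\le m\lambda_j,\qquad\lambda_{m(j-1)+1}\le m\mu_j.\tag{11}$$

Let $J$ maximize $j^{1+2\gamma}\lambda_j$, and scale $Y$ so that $\lambda_J=1$. Then

$$\lambda_j\le(J/j)^{1+2\gamma}\quad\text{for all }j.\tag{12}$$

In particular, $\|Y\|_*\lesssim k^{1+2\gamma}$. If $J>k^{1-6\gamma}$, then $J\ge m(D-1)+1$. In that case (11) gives $\sigma_D(Y)\ge1/m$, and we are done.

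So suppose that $J\le k^{1-6\gamma}$. We will construct a solution of $\mathcal E$, which is a contradiction.

**Step 1: reweighting.** For $t>0$, put

$$w(t)=\big(t^{-\gamma}+t^{-(1-\gamma)}\big)^{-1},\qquad u(t)=w(t)/t^2,$$

and set $w(0)=u(0)=0$. We have

$$w(1)=\tfrac12,\qquad w(t)\le\min(t^\gamma,t^{1-\gamma}),\qquad\gamma\le\frac{d\log w}{d\log t}\le1-\gamma.\tag{13}$$

The function $t\mapsto w(\sqrt t)$ is operator monotone, because it is the reciprocal of a sum of positive operator decreasing functions.

Let $W_a=w(\Lambda_a)$ and $U_a=u(\Lambda_a)$ for $a=0,1$. Put $\Omega=\operatorname{tr}W_0+\operatorname{tr}W_1$ and $q=m\lceil Jk^\gamma\rceil\le k^{1-\gamma}$. Since $\gamma(1+2\gamma)\le2\gamma$ and $(1-\gamma)(1+2\gamma)\ge1+\gamma/2$, relations (11)–(13) give

$$J/2\le\operatorname{tr}W_0\le\Omega\lesssim J,\qquad\|W_a\|_2\lesssim k^{2\gamma},\qquad\sum_{j>q}\sigma_j(W_a)\lesssim\theta^2J.\tag{14}$$

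**Step 2: two applications of Theorem 4.** First take

$$F=\Omega^{-1/2}W_0^{1/2},\qquad B_i=W_0^{-1/2}Z_iU_1^{1/2}.$$

The matrix $N_i=Z_i\Lambda_1^{-1}$ is a contraction. By Lemma 3 and operator monotonicity,

$$Z_iU_1Z_i^T=N_iW_1N_i^T\preceq w\big((Z_iZ_i^T)^{1/2}\big)\preceq W_0.$$

Hence each $B_i$ is a contraction. By (6), $\sum_iC_iFB_i=\Omega^{-1/2}\sum_iC_iZ_iU_1^{1/2}=0$. By (14),

$$q^2\|F\|_2^2\lesssim Jk^{4\gamma}\le k^{1-2\gamma},\qquad\|F-F_{[q]}\|_F^2\lesssim\theta^2.$$

Theorem 4 therefore gives $Q(F,B)\lesssim\theta$.

Next take

$$F'=\Omega^{-1/2}W_1^{1/2},\qquad B_i'=W_1^{-1/2}Z_i^TU_0^{1/2}.$$

The $B_i'$ are contractions by the same argument. Split $F'$ into $m$ block rows $F^{(j)}$, each with $k$ rows. Then $F^{(j)}B_i'=\Omega^{-1/2}Y_{ij}U_0^{1/2}$, so $\sum_iC_iF^{(j)}B_i'=0$. The singular values of $F^{(j)}$ are at most those of $F'$, so Theorem 4 applies to each block row. Since $Q$ is additive over block rows, $Q(F',B')\lesssim\theta$.

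**Step 3: the two spectra are aligned.** Let $y_s$ and $y_t'$ be orthonormal eigenvectors for the positive eigenvalues $\lambda_s$ and $\mu_t$. Define $\pi_{st}=\sum_i(y_s^TZ_iy_t')^2$. Then $\sum_t\pi_{st}=\lambda_s^2$ and $\sum_s\pi_{st}=\mu_t^2$. Computing the three terms of $Q$ in these bases gives

$$\Omega\,Q(F,B)=\sum_{s,t}\pi_{st}\Big[2u(\mu_t)-u(\lambda_s)-u(\mu_t)\frac{w(\mu_t)}{w(\lambda_s)}\Big].$$

The formula for $\Omega\,Q(F',B')$ has $\lambda_s$ and $\mu_t$ exchanged inside the bracket.

For a pair $(s,t)$, let $a$ and $a'$ be the larger and smaller of $\lambda_s,\mu_t$. Put $\beta_{st}=a'/a$, $\bar u_{st}=u(a')$ and $\chi=w(a)/w(a')$. The two brackets add up to

$$\bar u_{st}(1-\chi^{-1})(1-\chi^2\beta_{st}^2).$$

By (13), both $\chi^{-1}$ and $\chi\beta_{st}$ are at most $\beta_{st}^\gamma\le1-\gamma(1-\beta_{st})$. So the sum of the brackets is at least $\gamma^2\bar u_{st}(1-\beta_{st})^2$. We also have $\sum\pi_{st}\bar u_{st}\le\Omega$. Step 2 and the Cauchy–Schwarz inequality now give

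$$\sum_{s,t}\pi_{st}\bar u_{st}(1-\beta_{st})^2\lesssim\theta\Omega,\qquad\sum_{s,t}\pi_{st}\bar u_{st}(1-\beta_{st})\lesssim\sqrt\theta\,\Omega.\tag{15}$$

**Step 4: the entropies agree.** Let $\omega_a=\operatorname{tr}W_a$, and define

$$\Psi_0=(I_m\otimes U_0^{1/2})Y,\qquad\Psi_1=YU_1^{1/2}.$$

Then $\|\Psi_a\|_F^2=\omega_a$. Both $u(\lambda_s)$ and $u(\mu_t)$ lie in $[\beta_{st}^2\bar u_{st},\bar u_{st}]$. Hence (14) and (15) give

$$\|\Psi_0-\Psi_1\|_F^2=\sum_{s,t}\pi_{st}\Big(\sqrt{u(\lambda_s)}-\sqrt{u(\mu_t)}\Big)^2\lesssim\theta\omega_0.\tag{16}$$

In particular, $|\omega_1/\omega_0-1|\lesssim\sqrt\theta$.

Let $g(t)=-\log(k^{-2}+w(t)/\omega_0)$. This function is $1$-Lipschitz in $\log t$, and $|g|\lesssim1$ on both spectra. So $|g(\lambda_s)-g(\mu_t)|\lesssim1-\beta_{st}$, and therefore

$$|u(\lambda_s)g(\lambda_s)-u(\mu_t)g(\mu_t)|\lesssim\bar u_{st}(1-\beta_{st}).$$

Multiply by $\pi_{st}$, sum, and use (15):

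$$\Big|\sum_sw(\lambda_s)g(\lambda_s)-\sum_tw(\mu_t)g(\mu_t)\Big|\lesssim\sqrt\theta\,\omega_0.$$

Removing $k^{-2}$ from $g$ changes each term by at most $\omega_0k^{-2}$. Together with $|\omega_1/\omega_0-1|\lesssim\sqrt\theta$, this gives

$$|S(W_0/\omega_0)-S(W_1/\omega_1)|\lesssim\sqrt\theta.\tag{17}$$

**Step 5: a product vector.** Regard $\psi_a=\Psi_a/\sqrt{\omega_a}$ as a unit vector in $\mathsf A\otimes\mathsf K\otimes\mathsf B\otimes\mathsf K'$. Here $\mathsf A,\mathsf B=\mathbb C^m$ carry the block row and block column indices. The factors $\mathsf K,\mathsf K'=\mathbb C^k$ carry the row and column indices within a block.

Write $\approx$ for equality up to an error $\lesssim\sqrt\theta$. By (16) and Fannes' inequality, corresponding marginals of $\psi_0$ and $\psi_1$ have approximately equal entropies. For $\psi_0$ we obtain three relations.

- The $\mathsf K$ marginal of $\psi_0$ is $W_0/\omega_0$, and the $\mathsf{AK}$ marginal of $\psi_1$ is $W_1/\omega_1$. By (17), $S(\mathsf{AK})\approx S(\mathsf K)$.
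- Since $Y_{ij}=Y_{ji}$, the vector $\psi_0$ is invariant under exchanging $\mathsf A$ and $\mathsf B$. Hence $S(\mathsf{BK})=S(\mathsf{AK})$.
- Since $\psi_0$ is a pure state, $S(\mathsf{ABK})=S(\mathsf K')$. Since $\Psi_1$ is a symmetric matrix, $S(\mathsf K')\approx S(\mathsf K)$.

It follows that $I(\mathsf A:\mathsf B\mid\mathsf K)\lesssim\sqrt\theta$.

By (6), the $\mathsf{AB}$ marginal of $\psi_0$ is supported on

$$\mathcal L=\Big\{N\in\mathbb C^{m\times m}:\ N=N^T,\ \ N_{ii}=N_{00},\ \ \sum_i\ell_iN_{ij}=0\ (\ell\in\mathcal E)\Big\}.$$

By Lemma 2, some separable state has mass $\lesssim\theta^{1/4}$ outside $\mathcal L$. So some unit product vector, that is, a complex rank-one matrix $N$ with $\|N\|_F=1$, is at distance $\zeta\lesssim\theta^{1/8}$ from $\mathcal L$.

**Step 6: rounding.** Since $N$ has rank one,

$$N_{ij}^2=N_{ij}N_{ji}+O(\zeta)=N_{ii}N_{jj}+O(\zeta)=N_{00}^2+O(\zeta).$$

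Summing absolute values over $i,j$ shows that $|N_{00}|\ge1/(2m)$. The product $(N_{i0}-N_{00})(N_{i0}+N_{00})$ is $O(\zeta)$, and one of its factors has modulus at least $|N_{00}|$. Hence $N_{i0}=x_iN_{00}+O(m\zeta)$ for some signs $x_i$, with $x_0=1$.

For $\ell\in\mathcal E$ we have $\sum_i\ell_iN_{i0}=O(m\zeta)$. Therefore $|\langle\ell,x\rangle|=O(m^3\zeta)<1$. Since $\langle\ell,x\rangle$ is an integer, it is zero. Thus $x$ solves $\mathcal E$, a contradiction. ∎

## Proof of Theorem 6

Put $\Delta=k^{1+2\gamma}\sigma_D(X)$.

Suppose first that there is no solution. For fixed $l,h$, the array $(T_{iljh})_{i,j}$ is a submatrix of $X$ and satisfies (6). By Theorem 5, its nuclear norm is $\lesssim\Delta$. Summing over $l,h$ proves the first claim.

Now suppose that $x$ is the only solution. For fixed $l\ge1$ and $h$, define

$$Y_{ij}=T_{iljh}-x_lT_{i0jh}.$$

This array satisfies (6). It also satisfies one more equation:

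$$Y_{lj}+x_lY_{0j}=T_{lljh}-x_lT_{l0jh}+x_lT_{0ljh}-T_{00jh}=0.$$

So $Y$ satisfies (6) for the system $\mathcal E\cup\{e_l+x_le_0\}$. This system requires coordinate $l$ to equal $-x_l$, so it has no solution.

We can write $Y=E_1XE_2$ with $\|E_1\|_2=\sqrt2$ and $\|E_2\|_2=1$. Hence $\sigma_D(Y)\le\sqrt2\,\sigma_D(X)$, and Theorem 5 gives

$$\|T_{iljh}-x_lT_{i0jh}\|_*\lesssim\Delta.$$

This is trivial for $l=0$. Applying it to each of the four indices in turn, with $Z=T_{0000}$, we get

$$\|T_{ijlh}-x_ix_jx_lx_hZ\|_*\lesssim\Delta.\tag{18}$$

From $\sum_iC_iT_{i000}=0$ and (18), it follows that $\|C(x)Z\|_*\lesssim\Delta$. Let $z=z(x)$. The nonzero singular values of $C(x)$ are at least $\delta$, so $\|(I-zz^T)Z\|_*\lesssim\Delta/\delta$. Since $Z$ is symmetric,

$$\|Z-(z^TZz)zz^T\|_*\lesssim\Delta/\delta.$$

Together with (18), this gives $\|X-cX(x)\|_*\lesssim\Delta/\delta$ for $c=m^2z^TZz$. Taking traces shows that $|\operatorname{tr}X-c|\lesssim\Delta/\delta$. Therefore

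$$\|X-(\operatorname{tr}X)X(x)\|_*\lesssim k^{1+3\gamma}\sigma_D(X).$$

The second claim follows because $3\gamma<\alpha$. ∎

## Proof of Theorem 7

Any matrix $H$ is within Frobenius distance $\|\mathcal A(H)\|_2$ of $\ker\mathcal A$. The hypothesis therefore gives

$$\|H\|_*\le n^{1+\alpha}\big(\sigma_D(H)+2\|\mathcal A(H)\|_2\big).$$

For $p\le1-\varepsilon$ and $r=\lfloor n^{1-\varepsilon}\rfloor$, we have

$$r^{1-p}n^{(1+\alpha)p}\le n^{1-\varepsilon^2+\alpha}=n^{1-2\alpha}\le D/8.$$

By Hölder's inequality and $D\sigma_D(H)^p\le\|H\|_{S_p}^p$,

$$\sum_{j\le r}\sigma_j(H)^p\le r^{1-p}\|H\|_*^p\le\tfrac18\|H\|_{S_p}^p+\tfrac n4\|\mathcal A(H)\|_2^p.\tag{19}$$

Take $H=\widehat X-X$. We use the decomposition of Recht, Fazel, and Parrilo (2010). Let $P$ and $P'$ project onto the column and row spaces of $X_{[r]}$, and put

$$H'=PH+(I-P)HP',\qquad H''=H-H'.$$

Then $\|H'\|_{S_p}^p\le2\sum_{j\le r}\sigma_j(H)^p$ and $\|X_{[r]}+H''\|_{S_p}^p=\|X_{[r]}\|_{S_p}^p+\|H''\|_{S_p}^p$. Subadditivity and (19) give

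$$\begin{aligned}\|\widehat X\|_{S_p}^p&\ge\|X\|_{S_p}^p-2\|X-X_{[r]}\|_{S_p}^p+\|H\|_{S_p}^p-2\|H'\|_{S_p}^p\\&\ge\|X\|_{S_p}^p-2\|X-X_{[r]}\|_{S_p}^p+\tfrac12\|H\|_{S_p}^p-n\|\mathcal A(H)\|_2^p.\end{aligned}$$

This is (4). ∎

## Proof of Theorem 1

Suppose that such an algorithm exists. Take a formula with exactly one satisfying assignment, and convert it to a sign system with $m_0$ coordinates. We show how to find any coordinate $x_t$ of its solution.

Add $5m_0$ variables constrained to equal $x_0$, and $5m_0$ variables constrained to equal $x_t$. The new system has $m=11m_0$ coordinates and a unique solution $x$. Run Algorithm 1. By Theorems 4, 6 and 7, with probability at least $0.99$ the operator is $\varepsilon$-reliable and $b=\mathcal A(X^\star)$, where $X^\star=X(x)$. Running the assumed algorithm gives $\|\widehat X-X^\star\|_F\le1/2$ with overall probability above $0.65$.

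Let $v_\pm\in\mathbb R^m$ be the unit vector proportional to $1$ on the copies of $x_0$, to $\pm1$ on the copies of $x_t$, and to $0$ elsewhere. Let $\Pi_\pm$ project onto $v_\pm\otimes v_\pm\otimes\mathbb R^k$. These two subspaces are orthogonal, and

$$\|\Pi_{x_t}X^\star\Pi_{x_t}\|_F=(10/11)^2,\qquad\Pi_{-x_t}X^\star\Pi_{-x_t}=0.$$

The Frobenius norms of the two corresponding blocks of $\widehat X-X^\star$ add up to at most $1/\sqrt2<(10/11)^2$. So the larger of the two numbers $\|\Pi_\pm\widehat X\Pi_\pm\|_F$ identifies $x_t$.

Independent repetitions and majority votes recover all coordinates with probability at least $2/3$. By Lemma 4, NP = RP. ∎

## Proof of Theorem 2

Use the instances from the proof of Theorem 1. The optimum of (1) is at most $1$, and the optima of (2) and (3) are at most $\lambda$.

In the first two tasks, the returned matrix therefore satisfies

$$\|\widehat X\|_{S_p}^p\le n^{1-p-\varepsilon},\qquad\|\mathcal A(\widehat X)-b\|_2\le\sqrt{2n\lambda}\le2n^{-3}.$$

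For (3), we have used $\|UV^T\|_{S_p}^p\le\varphi(U,V)$. It follows that

$$\sigma_D(\widehat X)\le(n^{1-p-\varepsilon}/D)^{1/p}\le n^{-1-\varepsilon+\alpha}.$$

In the third task, $\sigma_D(\widehat X)=0$ and the same residual bound holds.

In every case, $\widehat X$ is within Frobenius distance $2n^{-3}$ of an element of $\mathcal S$ of trace one. Theorem 6 gives

$$\|\widehat X-X^\star\|_F\le n^{1+\alpha}\big(n^{-1-\varepsilon+\alpha}+4n^{-3}\big)\le\tfrac12,$$

because $2\alpha<\varepsilon$ and $n$ is large. The proof of Theorem 1 now shows that NP = RP. ∎

## Proof of Theorem 3

Given any formula, form its sign system and the subspace $\mathcal S$. Let $\mathcal A$ have kernel $\mathcal S$ and orthogonal rows with norms in $[1,2]$.

If the formula is satisfiable, the kernel contains a rank-one matrix $X(x)$. Otherwise, Theorems 4, 6 and 7 show that $\mathcal A$ is $\varepsilon$-reliable with probability at least $0.99$. An efficient distinguisher would place NP inside BPP, which implies NP = RP. ∎
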